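# LOG-BARRIER POLICY GRADIENT IN NON-INTERACTING SUBTEAMS: A SHARP THRESHOLD AT DISCOUNT 1/K

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cooperative multi-agent reinforcement learning, a joint policy can be split into $K$ subteams that act independently given the global state. Chen et al. (2026a) show that log-barrier policy gradient on such policies is near-optimal when rewards and transitions are close to sums over the subteams. We ask whether this extends to subteams that do not interact at all, whose transition kernel is a product. We work with tabular softmax policies, exact gradients, zero initialization, a full-support initial distribution, and constant hyperparameters under the usual stepsize bound. The guarantee extends exactly when the discount factor satisfies $\gamma\le 1/K$. For every $\gamma>1/K$ and $\delta>0$, we construct $K$ separate deterministic MDPs on which no iterate earns more than a $1/K+\delta$ fraction of the optimal value, whatever the regularization weight. The fraction $1/K$ is tight. For $\gamma<1/K$, if the optimal action-value function is within $\epsilon_*$ of a sum over subteams, the worst-case bias is exactly $2K\epsilon_*/(1-K\gamma)$ whenever this quantity is at most one.

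## 1 INTRODUCTION

Cooperative multi-agent reinforcement learning (MARL) becomes tractable when a large team can be divided into groups that rarely affect one another. The ideal case is a collection of groups in separate places, each with its own state, dynamics and reward. There is nothing to coordinate between such groups, so one expects to lose nothing by leaving their actions uncorrelated.

Chen et al. (2026a) study this design through Bayesian network (BN) policies made of $K$ fully connected subteams. They bound the asymptotic suboptimality of log-barrier policy gradient by the distance of the reward and the transition kernel from *sums* over subteams. The ideal case falls outside their result, because the kernel of non-interacting groups is a *product*, and a product can be far from every sum.

The two models do share a feature: in both, the optimal action-value function $Q_*$ is a sum over subteams. This suggests improving their theorem by measuring the decomposition error on $Q_*$ alone. We determine how far that improvement is possible. All results concern their algorithm: exact gradient ascent on tabular softmax policies that see the global state, started at zero, with constant regularization weight and stepsize, and here with a full-support initial distribution. We make three contributions.

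- As a warm-up, we show that the improvement holds for short horizons. If $Q_*$ is within $\epsilon_*$ of a sum and $\gamma<1/K$, the bias is at most $2K\epsilon_*/(1-K\gamma)$. If $\epsilon_*=0$, there is no bias even at $\gamma=1/K$. At every discount factor, non-interacting subteams obtain at least $1/K$ of the optimal value as the regularization vanishes.
- Our main result is a matching construction. For every $\gamma>1/K$ there are $K$ non-interacting agents, with sufficiently many states and actions, that never obtain appreciably more than $1/K$ of the optimal value. Their MDPs are identical and deterministic, the initial distribution is uniform, and acting greedily is optimal. The same family shows that $2K/(1-K\gamma)$ is the best possible coefficient below the threshold.
- We deduce the sparsest DAG on which the algorithm solves every game of $N$ non-interacting agents. It consists of $\min\{N,\lfloor1/\gamma\rfloor\}$ balanced subteams. For $\gamma>1/2$, only the complete DAG works.

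## 2 RELATED WORK

**Optimality of BN policies.** Agarwal et al. (2021) analyze log-barrier policy gradient for one agent. Chen & Zhang (2023) derive the BN policy gradient, and Chen et al. (2026a), the closest work to ours, give the subteam guarantee using an additive model similar to that of Dou et al. (2022). Chen et al. (2026b) prove near-optimality of natural policy gradient on the complete DAG. Ding et al. (2025) prove that a locally optimal policy $\pi$ on a sparse DAG is globally optimal when the DAG matches a decomposition of $Q_\pi$. These guarantees for sparse graphs rely on structure in the value function of the policy being examined. We assume it only for $Q_*$. Chen & Peng (2025) characterize when the value of a given policy decomposes, but do not study optimization.

**Failures of policy gradient.** Suboptimal stationary points in cooperative games are well known (Ye et al., 2023; DeWeese & Qu, 2026; Zhang et al., 2026). In those examples, agents are coupled through rewards or transitions, or cannot see the whole state. Our example has none of these features. Li et al. (2023) show that single-agent softmax policy gradient can be exponentially slow from the uniform policy, although it eventually converges. Like them, we replicate states to shape the visitation measure. Our failure is permanent, and holds with or without the barrier.

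**Repeated games.** It is classical that simultaneous repeated play supports inefficient equilibria even under common interests, and that asynchronous moves can remove them (Lagunoff & Matsui, 1997). The policy that traps our agents is a one-period punishment, in the manner of the stick-and-carrot strategies of Abreu (1986) and of win-stay, lose-shift (Nowak & Sigmund, 1993). That idea is theirs. What is new here, to our knowledge, is that gradient ascent builds such a punishment by itself, from the uniform policy and among agents who do not interact, together with the exact threshold and loss.

## 3 PRELIMINARIES

A cooperative Markov game (MG) has $N$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A^i$, a kernel $P$, a reward $r$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. We write $V_\pi,Q_\pi$ for the value functions of $\pi$ and $V_*,Q_*$ for the optimal ones. Let $\mathrm{subopt}(\pi):=V_*(\mu)-V_\pi(\mu)$. The visitation measure $d_\pi(s):=\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s)$ has total mass $1/(1-\gamma)$. The following is assumed throughout.

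**Assumption 1.** *Rewards lie in $[0,1]$, and $\nu:=|\mathcal S|\min_s\mu(s)>0$.*

Given a DAG $G$ on the agents, let $\mathcal P^i$ be the parents of $i$. The tabular softmax BN policy is $\pi_\theta(a|s)=\prod_i\pi^i(a^i|s,a^{\mathcal P^i})$, where $\pi^i(\cdot|s,a^{\mathcal P^i})\propto\exp\theta^i(s,a^{\mathcal P^i},\cdot)$. The objective of Chen et al. (2026a) is

$$L_\lambda(\theta):=V_\theta(\mu)-\lambda\sum_i\mathbb E_{(s,a^{\mathcal P^i})\sim\mathrm{Unif}}\,\mathrm{KL}\big(\mathrm{Unif}_{\mathcal A^i},\pi^i(\cdot|s,a^{\mathcal P^i})\big).$$

By their Lemma 4, $L_\lambda$ is $\beta_\lambda$-smooth with $\beta_\lambda:=\frac{8N}{(1-\gamma)^3}+\frac{2\lambda N}{|\mathcal S|}$. We study

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta\nabla L_\lambda(\theta_t),\qquad\lambda\ge0,\quad0<\eta\le1/\beta_\lambda.\tag{1}$$

A *subteam DAG* is a disjoint union of complete DAGs on the blocks $\mathcal C_1,\dots,\mathcal C_K$ of a partition of the agents.

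**Shorthand notations.** For a set $\mathcal M$ of agents, $\pi(a^{\mathcal M}|s)$ is the marginal probability of $a^{\mathcal M}$, and $Q_\pi(s,a^{\mathcal M})$ is the conditional expectation of $Q_\pi(s,a)$ given $a^{\mathcal M}$. We put $\mathcal P^i_+:=\mathcal P^i\cup\{i\}$, $H:=\max_k|\mathcal C_k|$ and $\bar A:=\max_k|\mathcal A^{\mathcal C_k}|$. With our unnormalized $d_\theta$, the policy gradient theorem gives

$$\frac{\partial L_\lambda}{\partial\theta^i(s,a^{\mathcal P^i},a^i)}=d_\theta(s)\,\pi_\theta(a^{\mathcal P^i_+}|s)\big(Q_\theta(s,a^{\mathcal P^i_+})-Q_\theta(s,a^{\mathcal P^i})\big)+\frac{\lambda}{|\mathcal S||\mathcal A^{\mathcal P^i}|}\Big(\frac1{|\mathcal A^i|}-\pi^i(a^i|s,a^{\mathcal P^i})\Big).\tag{2}$$

## 4 WARM-UP: GUARANTEES FROM THE OPTIMAL VALUE FUNCTION

We first define the absence of interaction, and the error measure that accommodates it.

**Definition 1** (Non-interacting MG). *An MG is* non-interacting *over $\{\mathcal C_k\}_{k=1}^K$ if $\mathcal S=\prod_k\mathcal S_k$, $\mu=\prod_k\mu_k$, and*

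$$P(s'|s,a)=\prod_kP_k(s_k'|s_k,a^{\mathcal C_k}),\qquad r(s,a)=\sum_kr_k(s_k,a^{\mathcal C_k}),\qquad r_k\ge0.$$

**Definition 2** (Optimal decomposition error). *For any MG and partition, let*

$$\epsilon_*:=\min_{q_1,\dots,q_K}\ \max_{s,a}\Big|Q_*(s,a)-\sum_kq_k(s,a^{\mathcal C_k})\Big|.$$

In a non-interacting MG, the sum of the optimal action-value functions of the $K$ local MDPs solves the Bellman optimality equation. Hence $\epsilon_*=0$.

Suppose instead that $P$ and $r$ are entrywise within $|\epsilon_P|$ and $|\epsilon_r|$ of sums, as in Chen et al. (2026a). The Bellman equation then gives

$$\epsilon_*\le\epsilon_{\rm dec}:=|\epsilon_r|+\frac{\gamma|\mathcal S||\epsilon_P|}{1-\gamma}.$$

The bias in their Theorem 2 is $2K\epsilon_{\rm dec}/(1-\gamma)$. Our question is what happens when $\epsilon_{\rm dec}$ is replaced by $\epsilon_*$.

We begin with a bound on what a whole subteam can gain by deviating.

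**Lemma 1** (Proof in A.1). *On a subteam DAG, let $\lambda>0$ and $\|\nabla L_\lambda(\theta)\|_\infty\le\lambda/(2|\mathcal S|H\bar A)$. Then for all $s$, $k$ and $a^{\mathcal C_k}$,*

$$Q_\theta(s,a^{\mathcal C_k})-V_\theta(s)\le\frac{\lambda}{|\mathcal S|d_\theta(s)}\Big(1-\frac1{2\bar A\,\pi_\theta(a^{\mathcal C_k}|s)}\Big)\le\frac\lambda\nu.$$

The corresponding bound of Chen et al. (2026a, Appendix A.5) has a factor exponential in $|\mathcal C_k|$. Its proof also applies their inequality (9), derived for actions of nonnegative advantage, to arbitrary parent actions. We avoid both by telescoping the barrier terms along with the advantages.

**Theorem 1** (Proof in A.2). *Run (1) with $\lambda>0$ on a subteam DAG with $K$ subteams. The following hold for all sufficiently large $t$, and for some $t<T$ whenever $T\ge8|\mathcal S|^2H^2\bar A^2/((1-\gamma)\eta\lambda^2)$.*

*(i) If $\gamma<1/K$, then $\displaystyle\mathrm{subopt}(\pi_{\theta_t})\le\frac{K\lambda/\nu+2K\epsilon_*}{1-K\gamma}$.*

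*(ii) If $K\ge2$, $\gamma\le1/K$ and $\epsilon_*=0$, then $\mathrm{subopt}(\pi_{\theta_t})\le K(K+4\bar A)\lambda/\nu$.*

*(iii) If the MG is non-interacting over the subteams, then $\displaystyle V_{\theta_t}(\mu)\ge\frac{V_*(\mu)}K-\frac{\lambda}{\nu(1-\gamma)}$.*

These bounds look weak. The first two need a very short horizon, and the third promises only what one subteam could earn by itself. We show next that the threshold, the bias and the fraction $1/K$ are all sharp.

## 5 LOWER BOUNDS VIA LEARNED PUNISHMENT

One family of games gives all our lower bounds. Fix $K\ge2$ and $\gamma$. Choose $\rho,w\in(0,1]$ and $\phi\in[0,\rho w/K]$ such that

$$K\gamma\rho\le1,\qquad\Delta:=\gamma b_*-\frac1K+\phi>0,\qquad\text{where }b_*:=w\big((1-\gamma)\rho+\gamma\big).\tag{3}$$

**Definition 3** (The game $\Gamma_m$). *Each of $K$ agents has local states $\mathsf B,\mathsf C,\mathsf D_1,\dots,\mathsf D_m$ and $m$ actions. One action is* work *and the other $m-1$ are copies of* idle. *Local rewards and transitions are as follows.*

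| Local state | Work: reward, next state | Idle: reward, next state |
|---|---|---|
| $\mathsf B$ | $\rho w/K$, $\ \mathsf C$ | $0$, $\ \mathsf B$ |
| $\mathsf C$ | $w/K$, $\ \mathsf C$ | $0$, $\ \mathsf B$ |
| $\mathsf D_j$ | $1/K$, $\ \mathsf D_j$ | $0$, $\ \mathsf B$ |

*Write $\mathbf B=(\mathsf B,\dots,\mathsf B)$ and $\mathbf C=(\mathsf C,\dots,\mathsf C)$, and call every other joint state* outer. *The team reward is the sum of the local rewards, minus $\phi$ if the state is outer and exactly one agent works. The initial distribution is uniform.*

Rewards lie in $[0,1]$, and the game is non-interacting when $\phi=0$. Always working earns the largest possible reward at every time step. In particular, $V_*(\mathbf B)=b_*/(1-\gamma)$.

For a product policy, let $p^k(s)$ be the probability that agent $k$ works at $s$, and let

$$\alpha^k(s):=Q(s,a^k=\text{work})-Q(s,a^k=\text{idle}),\qquad\chi^k(s):=d(s)\,p^k(s)\big(1-p^k(s)\big).$$

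Call the policy *quiet* if $p^k(s)\le3/m$ for all $k$ and all outer $s$, and all agents work with a common probability $x>0$ at $\mathbf B$ and a common probability $y>0$ at $\mathbf C$. We drop the index $k$ at these two states. From now on, $O(\cdot)$ and "large $m$" refer to constants that depend only on $K,\gamma,\rho,w,\phi$.

**Lemma 2** (Proof in A.3). *Let $\kappa:=\gamma\rho w/(8K)$ and $\xi:=(1-\gamma)\Delta/(2K)<1/4$. For large $m$, every quiet policy satisfies the following.*

*(i) $\alpha(\mathbf B)\ge\kappa$ and $\alpha(\mathbf C)\ge\kappa$.*

*(ii) If $x,y\ge1-\xi$, then $\alpha^k(s)<0$ for all $k$ and all outer $s$.*

*(iii) $d(\mathbf B)\ge\gamma/2$ and $d(\mathbf C)\ge\gamma^2x^K/2$. Every outer $s$ has $d(s)\le O(1/m)+2K(\chi(\mathbf B)+\chi(\mathbf C))$.*

Part (ii) is the trap. Once the agents work at $\mathbf B$ and $\mathbf C$, an agent that works alone at an outer state gains at most $1/K$, but keeps the whole team away from $\mathbf B$ for another step. Its action changes neither the rewards nor the transitions of the other MDPs. It only changes what the other agents observe.

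The next lemma shows that gradient ascent does not learn to work at the states where most of the value is at stake.

**Lemma 3** (Proof in A.4). *Let $G$ be any DAG with $K$ pairwise non-adjacent agents. Let these agents play $\Gamma_m$, and give every other agent one state, one action and zero reward. For large $m$, every run of (1) satisfies*

$$(1-\gamma)V_{\theta_t}(\mu)\le\gamma b_*+\frac{8K}m\quad\text{for all }t\ge0,\qquad\text{while}\qquad(1-\gamma)V_*(\mu)\ge1-\frac{2K}m.$$

The game does not depend on $\lambda$ or $\eta$. Taking $\phi=0$ gives our main result.

**Theorem 2** (Proof in A.5). *Let $K\ge2$, $\gamma\in(1/K,1)$ and $\delta>0$. Let $G$ be any DAG with $K$ pairwise non-adjacent agents, such as a subteam DAG with $K$ subteams. There is an MG, non-interacting over single agents, with deterministic transitions and uniform $\mu$, such that*

$$V_*(\mu)\ge\frac{1-\delta}{1-\gamma}\qquad\text{and}\qquad\sup_{t\ge0}V_{\theta_t}(\mu)\le\frac{1/K+\delta}{1-\gamma}$$

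*for every $\lambda\ge0$ and every stepsize allowed in (1).*

At or below the threshold, a small fine $\phi$ supplies the missing incentive.

**Theorem 3** (Proof in A.5). *Fix a subteam DAG with $K\ge2$ subteams, and let $\gamma\le1/K$, $\bar\epsilon>0$ and $\delta\in(0,1)$. There is an MG with deterministic product transitions, uniform $\mu$ and $\epsilon_*\le\bar\epsilon$ on which every run of (1) satisfies*

$$\inf_{t\ge0}\mathrm{subopt}(\pi_{\theta_t})\ge(1-\delta)\min\Big\{1,\frac{2K\bar\epsilon}{1-K\gamma}\Big\}.$$

*The minimum is read as $1$ when $\gamma=1/K$.*

Thus the bias in Theorem 1(i) is exact, including its constant, and Theorem 1(ii) tolerates no positive error at $\gamma=1/K$. Theorems 1 and 2 together immediately give the following.

**Corollary 1.** *Fix a subteam DAG with $K\ge2$ subteams and take $\eta=1/\beta_\lambda$. Over all MGs that are non-interacting over the subteams and have $V_*(\mu)>0$,*

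$$\inf_{\rm MG}\ \liminf_{\lambda\downarrow0}\ \liminf_{t\to\infty}\ \frac{V_{\theta_t}(\mu)}{V_*(\mu)}=\begin{cases}1,&\gamma\le1/K,\\1/K,&\gamma>1/K.\end{cases}$$

There is no conflict with the additive guarantee. In $\Gamma_m$, the entry $P(\mathbf B|s,a)$ is the indicator that all agents idle. It has a mixed second difference equal to one, which forces $|\epsilon_P|\ge1/4$.

**Proof sketch.** For bounded $\lambda$, Lemma 3 has four steps. *1) One state learns first:* The uniform policy almost always idles, so visitation concentrates on $\mathbf B$, and the agents learn to work there. *2) A second state follows:* Visitation moves to $\mathbf C$, and they learn to work there too. *3) The other states miss their chance:* During these two phases, each outer state receives a total stepsize-weighted visitation of $O(\log m)$. Its gradient carries a further factor $O(1/m)$, so its work logits barely rise. *4) The trap closes:* From then on, Lemma 2(ii) makes working disadvantageous at every outer state. For large $\lambda$, the barrier alone prevents learning at almost all initial states.

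## 6 CONSEQUENCES FOR EDGE BUDGETS

Chen et al. (2026a) propose spending a limited number of edges on the pairs of agents that depend most on each other. Our results determine how many edges are needed in the worst case when no pair depends on each other at all.

Call a DAG on $N$ agents *safe* at $\gamma$ if $\lim_{\lambda\downarrow0}\limsup_t\mathrm{subopt}(\pi_{\theta_t})=0$, with $\eta=1/\beta_\lambda$, in every MG that is non-interacting over single agents.

**Corollary 2** (Proof in A.6). *Let $K_0:=\min\{N,\lfloor1/\gamma\rfloor\}$. The safe DAGs with the fewest edges are exactly the subteam DAGs with $K_0$ subteams whose sizes differ by at most one. Every safe DAG has at least $N(\gamma N-1)/2$ edges, and for $\gamma>1/2$ it is complete.*

When the non-interacting structure is known, there is a cheaper remedy. If each subteam conditions only on its own state, both the value and the barrier split into $K$ separate objectives. Theorem 1(i) with one subteam then applies to each of them. The loss in Theorem 2 therefore comes from letting agents observe states that are irrelevant to their own task.

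## 7 CONCLUSION

The subteam guarantee for log-barrier policy gradient extends from additive kernels to non-interacting subteams exactly when $K\gamma\le1$. Beyond that point, the worst-case share of the optimal value drops from one to $1/K$. Our lower bounds use large local state and action sets, zero initialization, exact gradients and constant hyperparameters. They make no claim about random initialization, annealed regularization or natural gradients.

# A PROOFS

We use the performance difference identity (see Agarwal et al., 2021), valid for any initial distribution:

$$V_{\pi'}(\mu)-V_\pi(\mu)=\sum_sd_{\pi'}(s)\,\mathbb E_{a\sim\pi'(\cdot|s)}\big[Q_\pi(s,a)-V_\pi(s)\big].\tag{4}$$

Since $0\le Q_\pi\le1/(1-\gamma)$, two policies within total variation distance $\varepsilon$ at every state satisfy

$$\|V_{\pi'}-V_\pi\|_\infty\le\varepsilon/(1-\gamma)^2.\tag{5}$$

## A.1 PROOF OF LEMMA 1

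*Proof.* Number the members of $\mathcal C_k$ as $1,\dots,h$ in topological order, so that $\mathcal P^j=\{1,\dots,j-1\}$. Put

$$x_j:=\pi_\theta(a^1,\dots,a^j|s),\qquad u_j:=\prod_{i\le j}|\mathcal A^i|^{-1},\qquad Q_j:=Q_\theta(s,a^1,\dots,a^j),$$

with $x_0=u_0=1$ and $Q_0=V_\theta(s)$. Let $g_j$ be the partial derivative (2) for agent $j$ at these actions. Dividing by $x_j$ gives

$$\frac{g_j}{x_j}=d_\theta(s)(Q_j-Q_{j-1})+\frac\lambda{|\mathcal S|}\Big(\frac{u_j}{x_j}-\frac{u_{j-1}}{x_{j-1}}\Big).$$

Sum over $j$, and use $x_j\ge x_h$, $h\le H$ and $u_h\ge1/\bar A$:

$$d_\theta(s)(Q_h-Q_0)=\sum_j\frac{g_j}{x_j}+\frac\lambda{|\mathcal S|}\Big(1-\frac{u_h}{x_h}\Big)\le\frac\lambda{|\mathcal S|}\Big(\frac1{2\bar Ax_h}+1-\frac1{\bar Ax_h}\Big).$$

This is the first inequality. The second follows from $|\mathcal S|d_\theta(s)\ge|\mathcal S|\mu(s)\ge\nu$. $\square$

## A.2 PROOF OF THEOREM 1

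*Proof.* Smoothness gives $L_\lambda(\theta_{t+1})\ge L_\lambda(\theta_t)+\frac\eta2\|\nabla L_\lambda(\theta_t)\|_2^2$. Since $L_\lambda(0)\ge0$ and $L_\lambda\le1/(1-\gamma)$,

$$\sum_{t\ge0}\|\nabla L_\lambda(\theta_t)\|_2^2\le\frac2{\eta(1-\gamma)}.$$

So Lemma 1 applies at all large $t$ and at some $t<T$. Fix such an iterate $\theta$, and put $\ell:=\lambda/\nu$.

Let $W:=\max_{s}(V_*(s)-V_\theta(s))\ge0$. Let $s$ attain this maximum, and let $a_*$ be an optimal joint action at $s$. Define

$$Z(a):=Q_*(s,a)-Q_\theta(s,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}[V_*(s')-V_\theta(s')]\in[0,\gamma W].$$

For $a\sim\pi_\theta(\cdot|s)$, put

$$Z_0:=\mathbb E Z(a),\qquad Z_k:=\mathbb E[Z(a)\mid a^{\mathcal C_k}=a_*^{\mathcal C_k}],\qquad A_k:=Q_\theta(s,a_*^{\mathcal C_k})-V_\theta(s).$$

Any function $q$ that is a sum over subteams satisfies

$$q(a_*)=\sum_kq(a_*^{\mathcal C_k},a^{-\mathcal C_k})-(K-1)q(a).$$

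The absolute values of the coefficients in this identity sum to $2K$, so $Q_*(s,\cdot)$ satisfies it up to an error of $2K\epsilon_*$. Take expectations, using that the subteams act independently given $s$. Substituting $Q_*=Q_\theta+Z$ and subtracting $V_\theta(s)$ yields

$$W\le\sum_{k=1}^K(A_k+Z_k)-(K-1)Z_0+2K\epsilon_*.\tag{6}$$

**(i)** Insert $A_k\le\ell$, $Z_k\le\gamma W$ and $Z_0\ge0$ into (6). This gives $(1-K\gamma)W\le K\ell+2K\epsilon_*$, and $\mathrm{subopt}(\pi_\theta)\le W$.

**(ii)** Here $\sum_{k=1}^KZ_k\le W$ and $\epsilon_*=0$, so (6) gives

$$0\le(K-1)Z_0\le\sum_kA_k\le K\ell.$$

Hence $Z_0\le2\ell$, and $A_j\ge0$ for some $j$. By Lemma 1, $\pi_\theta(a_*^{\mathcal C_j}|s)\ge1/(2\bar A)$. Since $Z\ge0$, it follows that $Z_j\le2\bar AZ_0\le4\bar A\ell$. Bounding each of the other $Z_k$ by $W/K$ in (6),

$$W\le K\ell+4\bar A\ell+\frac{K-1}KW.$$

This rearranges to the claim.

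**(iii)** The optimal value is the sum of the $K$ local optimal values, so some subteam $k$ has local optimal value at least $V_*(\mu)/K$. Let $\pi'$ use an optimal local policy for this subteam and keep $\pi_\theta$ for the others. Their rewards are nonnegative, so $V_{\pi'}(\mu)\ge V_*(\mu)/K$. By (4) and Lemma 1, $V_{\pi'}(\mu)-V_\theta(\mu)\le\ell/(1-\gamma)$. $\square$

## A.3 PROOF OF LEMMA 2

*Proof.* Let $\bar\pi$ agree with the given quiet policy at $\mathbf B$ and $\mathbf C$, and idle at all outer states. After identifying the copies of idle, the two policies are within total variation distance $3K/m$ at every state. By (5), the corresponding quantities $\bar\alpha$ for $\bar\pi$ satisfy

$$|\alpha^k(s)-\bar\alpha^k(s)|=O(1/m)\quad\text{for all }k,s,\tag{7}$$

uniformly in $x$ and $y$.

Under $\bar\pi$, every outer state has value $v:=\gamma V_{\bar\pi}(\mathbf B)$. Put

$$b:=V_{\bar\pi}(\mathbf B)-v=(1-\gamma)V_{\bar\pi}(\mathbf B)\ge0,\qquad c:=V_{\bar\pi}(\mathbf C)-v.$$

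From $\mathbf B$ or $\mathbf C$, the next state is $\mathbf B$ if all agents idle, $\mathbf C$ if all work, and outer otherwise. Since $(1-\gamma)v=\gamma b$, the Bellman equations at these two states read

$$b=\rho wx+f(x),\qquad c=wy+f(y),\qquad f(u):=\gamma cu^K-\gamma b\big(1-(1-u)^K\big).\tag{8}$$

Conditioning on the action of one agent gives

$$\bar\alpha(\mathbf B)=\frac{\rho w}K+\gamma cx^{K-1}-\gamma b(1-x)^{K-1}=\frac{\rho w+f'(x)}K,\qquad\bar\alpha(\mathbf C)=\frac{w+f'(y)}K.\tag{9}$$

**(i)** Write $c_+:=\max\{c,0\}$. Since $x^K\le x\le1-(1-x)^K$, the first equation of (8) gives $b(1+\gamma x)\le x(\rho w+\gamma c_+)$. Therefore

$$b\le\frac{\rho w+\gamma c_+}{1+\gamma}.$$

Since $1-(1-y)^K\le Ky$ and $K\gamma\le1/\rho$, the second equation gives

$$c(1-\gamma y^K)\ge y\Big(w-\frac b\rho\Big)\ge\frac{\gamma y}{1+\gamma}\Big(w-\frac{c_+}\rho\Big).$$

If $c\le0$, the left side is nonpositive and the right side is positive. Thus $c>0$. The same display now yields $c\ge\gamma wy/2-c/\rho$, and so $c\ge\gamma\rho wy/4$. The first equation of (8) yields $b\ge\rho wx-\gamma b$, and so $b\ge\rho wx/2$.

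As $b,c\ge0$, the function $f$ is convex on $[0,1]$ with $f(0)=0$. Hence $f'(u)\ge f(u)/u$. By (8) and (9),

$$\bar\alpha(\mathbf B)\ge\frac b{Kx}\ge2\kappa,\qquad\bar\alpha(\mathbf C)\ge\frac c{Ky}\ge2\kappa.$$

The claim follows from (7).

**(ii)** Let $s$ be outer, so that all other agents idle under $\bar\pi$. If agent $k$ idles, the reward is zero and the next state is $\mathbf B$. If it works, the reward is at most $1/K-\phi$. The next state then has exactly one coordinate different from $\mathsf B$, so it is outer because $K\ge2$. Hence

$$\bar\alpha^k(s)\le1/K-\phi-\gamma b.$$

When $x=y=1$, we have $b=b_*$. When $x,y\ge1-\xi$, inequality (5) gives $b\ge b_*-K\xi/(1-\gamma)=b_*-\Delta/2$. Thus $\bar\alpha^k(s)\le-\Delta/2$, and (7) finishes the argument.

**(iii)** For the given quiet policy $\pi$, we use the flow equation

$$d(s')=\mu(s')+\gamma\sum_sd(s)P_\pi(s'|s).$$

Outer states have initial mass $1-2/|\mathcal S|$, and each moves to $\mathbf B$ with probability at least $1-3K/m$. So $d(\mathbf B)\ge\gamma/2$ for large $m$, and $d(\mathbf C)\ge\gamma x^Kd(\mathbf B)\ge\gamma^2x^K/2$.

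A move from $\mathbf B$ to an outer state requires some agent to disagree with the first agent about working. This has probability at most $2Kx(1-x)$, and the same holds at $\mathbf C$ with $y$. Every outer $s$ therefore has

$$d(s)\le\frac1{|\mathcal S|}+\frac{3K}{m(1-\gamma)}+2K\big(\chi(\mathbf B)+\chi(\mathbf C)\big).$$

Finally, $|\mathcal S|=(m+2)^K\ge m^2$. $\square$

## A.4 PROOF OF LEMMA 3

*Proof.* **Reduction to scalar updates.** Every parent of an active agent has only one action. So the BN policy is a product policy of the $K$ active agents, with one softmax block per agent and state.

The objective and the initialization are invariant under permuting the idle actions within a block, and under permuting the active agents together with their state coordinates. The iterates inherit these symmetries. In particular, all agents share a work probability $x_t$ at $\mathbf B$ and $y_t$ at $\mathbf C$.

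For a fixed agent and state, let $z$ be the work logit minus the common idle logit. Then $p=\sigma(z):=e^z/(e^z+m-1)$. Put $\Lambda:=\lambda/|\mathcal S|$ and $\zeta:=\eta m/(m-1)$. The partial derivatives in a block sum to zero, so (2) becomes

$$z_{t+1}=z_t+\zeta\big[\chi_t\alpha_t+\Lambda(1/m-p_t)\big]=\psi(z_t)+\zeta\chi_t\alpha_t,\qquad z_0=0,\tag{10}$$

where $\psi(z):=z-\zeta\Lambda(\sigma(z)-\sigma(0))$.

Since $N\ge2$ and $\zeta\le2\eta$, the stepsize bound gives $\zeta\le(1-\gamma)^3/8$ and $\zeta\Lambda\le1/2$. Also $d_t,|\alpha_t|\le1/(1-\gamma)$ and $0\le\sigma'\le1/4$. It follows that

$$|z_{t+1}-z_t|\le1,\qquad\text{and }\psi(z)\text{ lies between }0\text{ and }z.\tag{11}$$

Let $\mathcal D:=\{\mathsf D_1,\dots,\mathsf D_m\}^K$. We will prove

$$p_t^k(s)\le6/m\qquad\text{for all }t,\text{ all }k\text{ and all }s\in\mathcal D.\tag{12}$$

**Case 1: $\lambda>2/(1-\gamma)^2$.** A state $s\in\mathcal D$ can be entered only from itself, so $d_t(s)\le1/(|\mathcal S|(1-\gamma))$. The bracket in (10) is then at most

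$$\frac{p_t}{|\mathcal S|(1-\gamma)^2}+\Lambda\Big(\frac1m-p_t\Big)\le\Lambda\Big(\frac1m-\frac{p_t}2\Big).$$

If $p_t\ge2/m$, then $p_{t+1}\le p_t$. If $p_t<2/m$, then (11) gives $p_{t+1}\le ep_t<6/m$. Since $p_0=1/m$, this proves (12).

**Case 2: $0\le\lambda\le2/(1-\gamma)^2$.** Now $\Lambda=O(1/m^2)$. Let $\tau$ be the first iteration at which $z^k_\tau(s)>1$ for some $k$ and some outer $s$, with $\tau=\infty$ if there is none. Since $\sigma(1)\le3/m$, the policy is quiet for $t<\tau$. We show that $\tau=\infty$, which implies (12).

*Step 1: the agents learn to work at $\mathbf B$ and then at $\mathbf C$.* Let $s\in\{\mathbf B,\mathbf C\}$. By Lemma 2(i), (10) and (11),

$$z_t(s)\ge0\ \ (t\le\tau),\qquad z_{t+1}(s)-z_t(s)\ge\zeta\big(\kappa\chi_t(s)-\Lambda\big)\ \ (t<\tau).\tag{13}$$

Define $z^\dagger$ by $\sigma(z^\dagger)=1-\xi$, so that $0<z^\dagger=O(\log m)$. On $[0,z^\dagger+1]$ we have $1/m\le\sigma\le1-\xi/e$. Hence $\sigma(1-\sigma)\ge1/(2m)$ on this interval for large $m$. Put

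$$d_{\min}:=\gamma^22^{-K-1},\qquad T_1:=\Big\lceil\frac{4mz^\dagger}{\kappa d_{\min}\zeta}\Big\rceil,\qquad\text{so that}\quad\zeta T_1=O(m\log m).$$

Take $m$ large enough that $\Lambda\le\kappa d_{\min}/(4m)$.

Suppose that $d_t(s)\ge d_{\min}$ for $t_0\le t<\tau$. At such a time, if $z_t(s)\le z^\dagger+1$, then (13) shows that $z_t(s)$ increases by at least $\zeta\kappa d_{\min}/(4m)$. Otherwise, (11) gives $z_{t+1}(s)>z^\dagger$. Consequently $z_t(s)\ge z^\dagger$ whenever $t_0+T_1\le t\le\tau$.

By Lemma 2(iii), this applies to $\mathbf B$ with $t_0=0$. It then applies to $\mathbf C$ with $t_0=T_1$, since $x_t\ge1-\xi\ge1/2$ from that time on. We conclude that

$$x_t,y_t\ge1-\xi\qquad\text{whenever }2T_1\le t\le\tau.\tag{14}$$

*Step 2: outer states are rarely visited in the meantime.* Let $t_1:=\min\{2T_1,\tau\}$ and $s\in\{\mathbf B,\mathbf C\}$. If $z_t(s)\ge2\log m$, then $1-p_t(s)\le1/m$, so (10) and (11) bound the next increase by $\zeta/(m(1-\gamma)^2)$. Every step has size at most one. Therefore

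$$z_{t_1}(s)\le2\log m+1+\frac{\zeta t_1}{m(1-\gamma)^2}=O(\log m).$$

Summing (13) gives

$$\kappa\zeta\sum_{t<t_1}\chi_t(s)\le z_{t_1}(s)+\zeta t_1\Lambda=O(\log m).$$

By Lemma 2(iii), every outer state $s'$ now satisfies

$$\zeta\sum_{t<t_1}d_t(s')\le O(\zeta t_1/m)+O(\log m)=O(\log m).\tag{15}$$

*Step 3: the agents never learn to work at outer states.* Fix an agent and an outer state. By (10) and (11),

$$(z_{t+1})_+\le(z_t)_++\zeta\,d_t\,p_t\,(\alpha_t)_+.$$

For $t<t_1$, we have $p_t(\alpha_t)_+\le3/(m(1-\gamma))$. For $t_1\le t<\tau$, we have $(\alpha_t)_+=0$ by (14) and Lemma 2(ii). Together with (15), this gives

$$(z_t)_+=O\Big(\frac{\log m}m\Big)\qquad\text{for every finite }t\le\tau.$$

The constant does not depend on the agent, the state, $t$, $\lambda$ or $\eta$. For large $m$ the bound is below one, which rules out $\tau<\infty$. This completes the proof of (12).

**The values.** At $s\in\mathcal D$, all agents idle with probability at least $1-6K/m$, by (12). They then receive zero and move to $\mathbf B$. Hence

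$$V_{\theta_t}(s)\le\gamma V_*(\mathbf B)+\frac{6K}{m(1-\gamma)}=\frac{\gamma b_*+6K/m}{1-\gamma},\qquad\text{whereas}\qquad V_*(s)=\frac1{1-\gamma}.$$

Both claims follow because $\mu(\mathcal D)=(m/(m+2))^K\ge1-2K/m$. $\square$

## A.5 PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Take $\phi=0$ and $\rho=1/(K\gamma)<1$. Since $(1-\gamma)\rho+\gamma>\rho$, we can choose $w\in(0,1]$ with $\rho<b_*\le\rho+\delta/2$. Then

$$1/K<\gamma b_*\le1/K+\delta/2,$$

so (3) holds. Apply Lemma 3 with $m$ large and at least $16K/\delta$. $\square$

*Proof of Theorem 3.* Choose one active agent in each subteam. Take $\rho=w=1$, so that $b_*=1$. Then (3) holds for every $\phi$ with $(1-K\gamma)/K<\phi\le1/K$.

In this game $V_*\equiv1/(1-\gamma)$, and so $Q_*=r+\gamma/(1-\gamma)$. This differs from a sum over subteams by a function with values in $\{0,-\phi\}$. Hence $\epsilon_*\le\phi/2$. By Lemma 3, every iterate of every run has suboptimality at least $1-8K/(m(1-\gamma))$.

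Now multiply all rewards by $\omega:=\min\{1,2\bar\epsilon/\phi\}$, so that $\epsilon_*\le\bar\epsilon$. A run on the scaled game with $(\lambda,\eta)$ coincides with the run on the original game with $(\lambda/\omega,\omega\eta)$. The latter is allowed in (1), since

$$\omega\eta\beta_{\lambda/\omega}\le\eta\beta_\lambda\le1.$$

So the suboptimality in the scaled game is always at least $\omega\big(1-8K/(m(1-\gamma))\big)$. As $\phi\downarrow(1-K\gamma)/K$, the factor $\omega$ tends to the minimum in the statement. Choose $\phi$ close enough to this limit, and then choose $m$ large. $\square$

## A.6 PROOF OF COROLLARY 2

*Proof.* An MG that is non-interacting over single agents is non-interacting over every partition. Since $\gamma\le1/K_0$, every subteam DAG with $K_0$ subteams is safe, by Theorem 1(i) if $K_0=1$ and by Theorem 1(ii) otherwise.

Conversely, a safe DAG has no $K_0+1$ pairwise non-adjacent agents. This is trivial if $K_0=N$. Otherwise $\gamma>1/(K_0+1)$, and Theorem 2 with $K=K_0+1$ and $\delta=1/8$ would contradict safety.

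Turán's theorem (Turán, 1941), applied to the complement graph, states the following. Among graphs on $N$ vertices with no $K_0+1$ pairwise non-adjacent vertices, the unique one with the fewest edges is the disjoint union of $K_0$ cliques whose sizes differ by at most one. The acyclic orientations of this graph are exactly the balanced subteam DAGs.

By convexity, this graph has at least $N(N/K_0-1)/2\ge N(\gamma N-1)/2$ edges. For $\gamma>1/2$, we have $K_0=1$, and the graph is complete. $\square$
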